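\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\base}{\pi_{\rm base}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\poly}{\mathrm{poly}}

\title{On the Choice of the Clamped Space in\\ Entropy-Regularized LLM-RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

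\begin{abstract}
Entropy bonuses are a standard tool in policy gradient training, but they do little for language models. \citet{shen2025} attributed this to the size of the response space and proposed to compute the entropy only on the tokens that the current policy ranks highest. The analysis of this clamped entropy and the choice of the clamped space were left open. We study both for tabular softmax policies with $K$ tokens and horizon $H$. We first give a task on which the base model's greedy response is optimal and has probability $1/\poly(H)$. On this task, every bonus that flattens the logits needs $K^{H-O(\log H)-\log^*K}$ exact gradient steps of bounded size, whatever its coefficient schedule. Clamping by the current ranking is far slower: it needs a tower of exponentials of height $H-O(\log H)$. We then show that a clamped space fixed before training removes the dependence on $K$. With a decreasing coefficient, REINFORCE comes within $\epsilon$ of the best of $N$ retained responses in $\poly(N,H,1/\epsilon)$ steps, for every reward function. A variant keeps the whole vocabulary, starts from the base model, and solves the hard task in $\poly(H)$ steps for every $K$.
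\end{abstract}

\section{Introduction}
RL post-training aims to turn a model that sometimes produces a good response into one that does so reliably. The usual algorithms are policy gradient methods such as REINFORCE, PPO and GRPO \citep{williams1992,schulman2017,shao2024}. These methods can commit to a mediocre response early and stop sampling the better ones. The classical remedy is an entropy bonus \citep{williams1991,haarnoja2018}.

For LLMs, however, the bonus gives little \citep{cui2025,shen2025}. \citet{shen2025} points to the number of responses. The bias term in that paper's performance bound is $\lambda\log(K^H/N^*)$, where $\lambda$ is the coefficient and $N^*$ is the number of optimal responses. The proposed method, AEnt, therefore clamps the entropy to the currently most likely tokens and adapts $\lambda$ during training.

An upper bound on the bias does not show that the bonus fails. The bias can be made small by lowering $\lambda$, and a good base model ignores most of the vocabulary anyway. So two questions remain. Must an entropy bonus pay for the whole response space, even from a good base model? Is there a clamping rule that provably avoids this cost?

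In this work, we answer yes to both questions for tabular softmax policies. Our contributions are as follows.
\begin{itemize}
\item \textbf{A vocabulary barrier for entropy control.} We define a class of logit updates that contains ordinary entropy, AEnt's clamped entropy and the log-barrier, with coefficients that may depend on the state and the whole history. On one task with a good base model, all of them need almost $K^H$ steps. The exponent is sharp for this task, since about $K^H$ steps suffice after discarding the base model. AEnt needs a tower of exponentials (Theorem~\ref{thm:lower}).
\item \textbf{Anchored clamping, with a vocabulary-free guarantee.} If the clamped space is fixed in advance and the coefficient decreases as $1/t$, then plain REINFORCE converges in time polynomial in the size of that space (Theorem~\ref{thm:upper}). This holds for the last iterate, with two rollouts per step. It needs no reward gap and no assumption that probabilities stay away from zero during training.
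\end{itemize}

\subsection{Related works}
\textbf{Convergence of softmax policy gradient.} The rates of \citet{mei2020}, \citet{klein2024}, \citet{shen2025} and \citet{chen2026} contain constants that depend on how small probabilities or Fisher eigenvalues become along the run. \citet{mei2020} also consider decreasing coefficients in bandits. \citet{labbi2026} make the constants explicit. They obtain exponential bounds for softmax with entropy, note that no polynomial guarantee is known there, and get polynomial bounds by changing the parameterization. The log-barrier bound of \citet{agarwal2021} is polynomial in the number of states, which here is about $K^{H-1}$. \citet{li2021} prove an exponential lower bound without regularization. Our hard task follows their idea of delays that compound along a chain. What is new is that the delays survive every flattening bonus, and that each link costs a full factor of $K$.

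\textbf{Coverage in LLM-RL.} The closest work is \citet{huang2026}. They show that REINFORCE can lose the base model's coverage and need $\exp(\Omega(1/\sqrt\epsilon))$ steps under any constant KL coefficient. They obtain polynomial bounds by repeatedly resetting the reference policy. Those bounds are for response-level linear softmax policies, and they allow parameters shared across prompts, which our results do not. Theorem~\ref{thm:upper} is for token-level logits and a fixed reference, and it does not depend on the number of parameters. In one of its forms, it depends on the \emph{rank} of a good response under the base model instead of its probability. \citet{mousavi2026} study the role of that probability for linear autoregressive models with a margin.

\textbf{Truncated regularizers.} Restricting a regularizer to plausible tokens is due to \citet{shen2025}; see also \citet{tre2026} and the top-$k$ KL estimator of \citet{zhang2026}. \citet{wang2026} propose anchoring updates to a constrained support. We know of no iteration bounds for these methods. Our upper bound uses compatible function approximation \citep{sutton1999}. It balances the speed of a moving target against the progress of the gradient, as analyses of annealed sampling do \citep{guo2025}.

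\section{Preliminaries}\label{sec:prelim}
In this section, we fix the model and recall how an entropy bonus enters the update.

\textbf{Token MDP.} The vocabulary $\gA$ has $K$ tokens. A state is a query followed by the tokens generated so far, and $sa$ denotes concatenation. A response $y\in\gA^H$ receives a reward $r(y)\in[0,1]$ at its end. As in \citet{shen2025}, the policy is the softmax $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. Different queries share no logits, so we fix one query $s_0$. We write $\pi(s)$ for the probability of reaching $s$, and $V^\pi(s)$ for the expected reward from $s$. The entropy of the continuation from $s$ is $\gH(\pi|s)$, and $\gH(\pi)=\gH(\pi|s_0)$. The base model is $\base$.

\textbf{Policy gradient with a bonus.} Let $\pi_t=\pi_{\theta^t}$. We consider updates of the form
\begin{equation}\label{eq:update}
\theta^{t+1}_{s,a}=\bar\theta^{\,t}_{s,a}+\eta_t\,\pi_t(s)\,\pi_t(a|s)\Big(Q_t(s,a)-\sum_{a'}\pi_t(a'|s)Q_t(s,a')\Big),
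\end{equation}
where $Q_t(s,a)=V^{\pi_t}(sa)+\lambda'_t\gH(\pi_t|sa)$ and $\lambda_t'\ge0$. The vector $\bar\theta^{\,t}_s$ is the result of the bonus acting on $\theta^t_s$.

\textbf{Ordinary and clamped entropy.} For $x\in\R^K$ and a nonempty $E\subseteq\gA$, let $\ent_E(x)$ be the entropy of the softmax of $x$ restricted to $E$. An entropy bonus with coefficient $\lambda_t$ gives
\[
\bar\theta^{\,t}_s=\theta^t_s+\eta_t\lambda_t\pi_t(s)\,\nabla\ent_E(\theta^t_s).
\]
The per-token bonus of PPO has $E=\gA$ and $\lambda'_t=0$. Gradient ascent on $V^\pi(s_0)+\lambda_t\gH(\pi)$ has $E=\gA$ and $\lambda_t'=\lambda_t$. AEnt has $\lambda'_t=0$ and takes $E$ to be the $k<K$ most likely tokens under $\pi_t(\cdot|s)$. Here and below, AEnt means its population form, with one exact gradient step per batch and unnormalized advantages.

We write $\tow(0)=1$, $\tow(j+1)=e^{\tow(j)}$ and $\log^*K=\min\{j:\tow(j)\ge K\}$. For example, $\log^*10^6=3$.

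\section{A theory on the vocabulary cost of entropy control}\label{sec:lower}
In this section, we show that no choice of coefficients lets an entropy bonus preserve a good base model. Only three properties of the bonus are used.

\begin{definition}\label{def:flat}
A vector $x'\in\R^K$ is a \emph{flattening} of $x\in\R^K$ if:
\begin{enumerate}[label=\upshape(F\arabic*),nosep]
\item $\sum_ax'_a=\sum_ax_a$;
\item $\min x\le x'_a\le\max x$ for every $a$;
\item if $a$ is the unique minimizer of $x$, then it is the unique minimizer of $x'$.
\end{enumerate}
The flattening is \emph{clamped} if in \textup{(F3)} we also have $x'_a=x_a$.
\end{definition}

When $\eta_t\lambda_t\le1$, all the bonuses of Section~\ref{sec:prelim} give flattenings, and AEnt gives clamped ones, however ties are broken. The log-barrier also gives flattenings (Lemma~\ref{lem:flat}).

\begin{theorem}[Bounds under flattening bonuses]\label{thm:lower}
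Let $K\ge4$, $H\ge20$ and $m=\lceil\log_2(16H^2(\log H+2))\rceil$. There are a reward function and a base model whose greedy response $y^*$ satisfies
\[
r(y^*)=1,\qquad \base(y^*)\ge\frac{1}{350H^2(\log H+2)},
\]
and for which the following holds. Run \eqref{eq:update} from $\base$ with any $\eta_t\in[0,1]$ and any $\lambda_t'\ge0$.
\begin{enumerate}[label=\upshape(\Roman*)]
\item If every $\bar\theta^{\,t}_s$ is a flattening of $\theta^t_s$, then $V^{\pi_t}(s_0)<3/4$ for all $t<K^{H-1-m-\log^*K}$.
\item If all these flattenings are clamped, then $V^{\pi_t}(s_0)<3/4$ for all $t<\tow(H-1-m)$.
\end{enumerate}
The step sizes and flattenings may be chosen with full knowledge of the task and the history.
\end{theorem}

Greedy decoding solves this task, and so does best-of-$\poly(H)$ sampling. Part (I) says that policy gradient with a flattening bonus takes almost as long as listing every response. Part (II) applies to AEnt with any amount of clamping, and with any controller that keeps $\eta_t\lambda_t\le1$.

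\textbf{A flattening bonus cannot tell which token the base model preferred.} In the task, leaving $y^*$ earns partial credit, and leaving earlier earns slightly more. Until the last token of $y^*$ has been learned, each earlier token of $y^*$ looks worse than its $K-1$ alternatives and is pushed down. A flattening offers no support until this token has fallen to the level of the alternatives, where its probability is about $1/K$. Each such position then divides the traffic to the last token by $K$. A clamped flattening offers no support even there, because the least likely token is outside the clamped space. The delay at each position is then exponential in the delay at the next one. The proof is in Appendix~\ref{app:lower}.

\section{Anchored clamping with a decreasing coefficient}\label{sec:upper}
In this section, we define the clamped space, the coefficient and the resulting algorithm.

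\subsection{A clamped space that is fixed before training}\label{sec:clamp}
Fix a set $\gA(s)\subseteq\gA$ at each state. A string of tokens is \emph{retained} if each of its tokens lies in the set of the preceding state. Let $\gC$ be the set of retained responses, assumed nonempty. Let $N=|\gC|$, and let $n$ be the number of nonempty retained strings. Two choices can be computed during a rollout:
\begin{itemize}
\item the \emph{top-$k$ clamp}, where $\gA(s)$ holds the $k$ most likely tokens of $\base(\cdot|s)$, so $N=k^H$;
\item the \emph{threshold clamp} $\gA(s)=\{a:\base(sa)\ge\alpha\}$, for which $n\le H/\alpha$.
\end{itemize}
Any prescribed $\gC$ can also be used, by retaining its prefixes.

The other tokens are handled in one of two ways. Each defines a distribution $P_\theta$ on a finite set of \emph{outcomes}, and initial logits $\theta^0$. We write $\mu=P_{\theta^0}$.

\textbf{Restricted version.} Tokens are sampled from the policy $\tilde\pi_\theta(\cdot|s)$ renormalized on $\gA(s)$, and the outcome is the response. We require every retained string to extend to a retained response, so $n\le HN$. The initial logit $\theta^0_{s,a}$ is the logarithm of the number of retained responses that begin with $sa$. Then $\mu$ is uniform on $\gC$.

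\textbf{Grouped version.} Tokens are sampled from the full softmax $\pi_\theta$, and $\theta^0$ is the base model. If the response is retained, it is the outcome. Otherwise the outcome is $(s,\bot)$, where $s$ is the state at which the rollout first left $\gA(s)$. This outcome has probability $\pi_\theta(s)\sum_{a\notin\gA(s)}\pi_\theta(a|s)$, and we assign it reward $0$.

\subsection{The coefficient}
At step $t$ of $T$, we ascend
\begin{equation}\label{eq:obj}
J_{\beta_t}(\theta)=\beta_t\,\E_{z\sim P_\theta}[r(z)]-\KL(P_\theta\|\mu),\qquad \beta_t=\frac{tB}{T},
\end{equation}
where $B$ is a parameter. In the restricted version, $J_{\beta_t}/\beta_t$ equals $V^{\tilde\pi_\theta}(s_0)+\lambda_t\gH(\tilde\pi_\theta)$ up to a constant. This is ordinary entropy regularization on the clamped space, with $\lambda_t=T/(tB)$. In the grouped version, the bonus is the entropy of the outcome relative to the base model. In both versions the bonus is differentiated through the whole rollout, unlike in AEnt.

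\subsection{Algorithm and guarantee}
Algorithm~\ref{alg} is REINFORCE on \eqref{eq:obj}, with a second rollout as the baseline.

\begin{algorithm}[h]
\caption{Entropy regularization with anchored clamping}\label{alg}
\begin{algorithmic}[1]
\STATE Fix the sets $\gA(s)$, the version, and $B,\eta,T$. Set $\theta=\theta^0$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Draw independent outcomes $z,z'\sim P_\theta$.
\STATE With $f(\cdot)=\beta_tr(\cdot)-\log(P_\theta(\cdot)/\mu(\cdot))$, set $\theta\leftarrow\theta+\eta\,(f(z)-f(z'))\nabla\log P_\theta(z)$.
\ENDFOR
\STATE Return $\tilde\pi_\theta$ in the restricted version and $\pi_\theta$ in the grouped version.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounds under anchored clamping]\label{thm:upper}
Take either version and any reward function. Let $\epsilon,\delta\in(0,1)$ and $r_\gC=\max_{y\in\gC}r(y)$. Suppose $\mu$ gives total mass at least $p>0$ to the retained responses of reward $r_\gC$, and mass at least $e^{-\Lambda}$ to every outcome. Set $B=\epsilon^{-1}\log(2/p)$ and $S=B+\Lambda+2$. The returned policy has value at least $r_\gC-\epsilon$:
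\begin{enumerate}[label=\upshape(\Roman*)]
\item always, if line 4 uses the exact gradient $\nabla J_{\beta_t}$, with $\eta=1/(4HS)$ and $T\ge 8HSB^2n/p$;
\item with probability at least $1-\delta$, for the sampled update with $\eta=1/(4HS\sqrt T)$ and $T\ge\big(32HSB^2n/(\delta p)\big)^2$.
\end{enumerate}
\end{theorem}

Substituting the parameters from Section~\ref{sec:clamp} gives the following.

\begin{corollary}\label{cor}
The following numbers of exact gradient steps suffice. For sampled updates, divide by $\delta$ and square.
\begin{enumerate}[label=\upshape(\Roman*)]
\item Suppose $N^*$ retained responses have reward $r_\gC$. The restricted version, with $p=N^*/N$ and $\Lambda=\log N$, reaches value $r_\gC-\epsilon$ in
\[
O\Big(\frac{H^2N^2\log^3(2N)}{N^*\epsilon^3}\Big)\ \text{steps.}
\]
\item Take the threshold clamp. Let $\xi\in(0,1]$ be a lower bound on the nonzero values of $\base(\gA\setminus\gA(s)\,|\,s)$ over retained states. The grouped version, with $p=\alpha$ and $\Lambda=\log(1/(\alpha\xi))$, comes within $\epsilon$ of the reward of every response with $\base(y)\ge\alpha$ in
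\[
O\Big(\frac{H^2\log^3(2/(\alpha\xi))}{\alpha^2\epsilon^3}\Big)\ \text{steps.}
\]
\end{enumerate}
\end{corollary}

\textbf{The cost is polynomial in the size of the clamped space.} Neither bound involves $K$. Polynomial dependence on $N$ cannot be avoided when rewards are sampled. If one uniformly random response in $\gC$ has reward $1$ and the rest have reward $0$, then a method that sees $j$ rewards has expected value at most $(j+1)/N$.

If $\gC$ consists of the $N$ most likely responses of the base model, part (I) is polynomial in the rank of the best response. The rank is at most the inverse probability, and it can be arbitrarily smaller. We count gradient steps and rollouts here, and not the cost of finding this set.

\textbf{Why the policy keeps up with the coefficient.} The maximizer of $J_\beta$ is $\nu_\beta\propto\mu e^{\beta r}$. It gives exponentially small probability to poor responses, so gradient ascent cannot match it response by response, and the known gradient domination constants are exponentially bad. We do not try to match it. With $g=r_\gC-r\ge0$, we track
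\[
M(\theta,\beta)=\sum_z\mu(z)e^{-\beta g(z)}-\exp\big(J_\beta(\theta)-\beta r_\gC\big).
\]
If $P_\theta$ is $\nu_\beta$ conditioned on a subset, then $M$ is exactly the total weight $\mu e^{-\beta g}$ of the outcomes outside that subset. These weights can only shrink as $\beta$ grows. Lemma~\ref{lem:key} extends this observation to every policy: $\partial_\beta M\le\sqrt n\,\|\nabla J_\beta\|$. So raising $\beta$ increases $M$ only when the gradient is large, and then the gradient step reduces $M$ again. The proof is in Appendix~\ref{app:upper}.

\section{Comparison on the hard task}\label{sec:compare}
In this section, we apply the upper bound to the task of Theorem~\ref{thm:lower}. Table~\ref{tab} collects the results, and Appendix~\ref{app:table} verifies its last two rows.

\begin{table}[h]
\centering
\caption{Exact gradient steps needed to reach value $7/8$ on the task of Theorem~\ref{thm:lower}.}\label{tab}
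\begin{tabular}{lll}\toprule
\textbf{Entropy control}&\textbf{Start}&\textbf{Steps}\\\midrule
AEnt, any schedule with $\eta_t,\eta_t\lambda_t\le1$&base model&$\ge\tow(H-O(\log H))$\\
Any flattening bonus, $\eta_t\le1$&base model&$\ge K^{H-O(\log H)-\log^*K}$\\
Ordinary entropy, $\lambda_t=T/(tB)$&uniform&$\le K^H\poly(H,\log K)$\\
Anchored clamping, grouped&base model&$\le H^6\,\poly(\log H)$, for every $K$\\\bottomrule
\end{tabular}
\end{table}

The third row shows that the exponent in Theorem~\ref{thm:lower}(I) is sharp. For fixed $K$, a flattening bonus gains at most a factor $\poly(H)$ from this base model, compared with discarding it. On arbitrary tasks, Corollary~\ref{cor}(I) with $\gC=\gA^H$ bounds the cost of ordinary entropy from the uniform policy by $K^{2H}\poly(H,\log K,1/\epsilon)$.

\section{Conclusion and future directions}
We showed that an entropy bonus can pay for almost the whole response space even when the base model is good, and that clamping by the current ranking can be much worse. With a fixed clamped space and a decreasing coefficient, the cost is polynomial in the size of that space.

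The results have limits. They concern tabular logits and worst-case tasks, so they do not contradict the gains that AEnt shows in experiments. The lower bound assumes exact gradients and bounded step sizes, and its task uses partial credit. Algorithm~\ref{alg} gives up any reward outside the clamped space. It also differs from AEnt in several ways at once, and we have not shown that each difference is needed. It remains open whether the exponent $2$ in Corollary~\ref{cor}(I) can be lowered to $1$, and whether the clamped space can safely grow during training.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2021)]{agarwal2021} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem[Chen et~al.(2026)]{chen2026} Z.~Chen, D.~\v{S}i\v{s}ka and {\L}.~Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.
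\bibitem[Cui et~al.(2025)]{cui2025} G.~Cui et~al. The entropy mechanism of reinforcement learning for reasoning language models. arXiv:2505.22617, 2025.
\bibitem[Guo et~al.(2025)]{guo2025} W.~Guo, M.~Tao and Y.~Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. \emph{ICLR}, 2025.
\bibitem[Haarnoja et~al.(2018)]{haarnoja2018} T.~Haarnoja, A.~Zhou, P.~Abbeel and S.~Levine. Soft actor-critic. \emph{ICML}, 2018.
\bibitem[A.~Huang et~al.(2026)]{huang2026} A.~Huang, N.~Jiang, S.~Kakade, S.~Malladi, A.~Krishnamurthy and D.~Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
\bibitem[C.~Huang et~al.(2026)]{tre2026} C.~Huang et~al. TRE: Encouraging exploration in the trust region. arXiv:2602.03635, 2026.
\bibitem[Klein et~al.(2024)]{klein2024} S.~Klein, S.~Weissmann and L.~D\"oring. Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods. \emph{ICLR}, 2024.
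\bibitem[Labbi et~al.(2026)]{labbi2026} S.~Labbi, D.~Tiapkin, P.~Mangold and E.~Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with $f$-softargmax parameterization \& coupled regularization. arXiv:2601.12604, 2026.
\bibitem[Li et~al.(2021)]{li2021} G.~Li, Y.~Wei, Y.~Chi and Y.~Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
\bibitem[Mei et~al.(2020)]{mei2020} J.~Mei, C.~Xiao, C.~Szepesv\'ari and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Mousavi-Hosseini and Erdogdu(2026)]{mousavi2026} A.~Mousavi-Hosseini and M.~Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
\bibitem[Schulman et~al.(2017)]{schulman2017} J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford and O.~Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
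\bibitem[Shao et~al.(2024)]{shao2024} Z.~Shao et~al. DeepSeekMath. arXiv:2402.03300, 2024.
\bibitem[Shen(2025)]{shen2025} H.~Shen. On entropy control in LLM-RL algorithms. arXiv:2509.03493, 2025.
\bibitem[Sutton et~al.(1999)]{sutton1999} R.~Sutton, D.~McAllester, S.~Singh and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NeurIPS}, 1999.
\bibitem[Wang et~al.(2026)]{wang2026} T.~Wang et~al. Anchored policy optimization: Mitigating exploration collapse via support-constrained rectification. arXiv:2602.05717, 2026.
\bibitem[Williams(1992)]{williams1992} R.~Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 1992.
\bibitem[Williams and Peng(1991)]{williams1991} R.~Williams and J.~Peng. Function optimization using connectionist reinforcement learning algorithms. \emph{Connection Science}, 1991.
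\bibitem[Zhang and Ba(2026)]{zhang2026} L.~Zhang and J.~Ba. EMA policy gradient: Taming reinforcement learning for LLMs with EMA anchor and top-$k$ KL. arXiv:2602.04417, 2026.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Preliminary lemmas}

\begin{lemma}[Bonuses are flattenings]\label{lem:flat}
Let $\gamma\in[0,1]$, and let $E$ index $k\ge1$ largest entries of $x\in\R^K$. Then $x'=x+\gamma\nabla\ent_E(x)$ is a flattening of $x$, and it is clamped if $k<K$. The log-barrier step $x''_a=x_a+\gamma(1/K-\pi_a)$, where $\pi$ is the softmax of $x$, is also a flattening.
\end{lemma}
\begin{proof}
Let $\tilde\pi$ be the softmax of $x$ on $E$ and $\bar x=\sum_{a\in E}\tilde\pi_ax_a$. Differentiation gives
\[
x'_a=(1-\gamma\tilde\pi_a)x_a+\gamma\tilde\pi_a\bar x\quad(a\in E),\qquad x'_a=x_a\quad(a\notin E).
\]
This proves (F1) and (F2). Now let $a$ be the unique minimizer of $x$. If $k<K$, then $a\notin E$, so $x'_a=x_a$. The entries in $E$ stay at least $\min_Ex>x_a$, and the others do not move. If $k=K$, then for $b\ne a$ we have $\tilde\pi_b>\tilde\pi_a$, and so
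\[
\bar x-x'_b=(1-\gamma\tilde\pi_b)(\bar x-x_b)\le(1-\gamma\tilde\pi_a)(\bar x-x_b)_+<(1-\gamma\tilde\pi_a)(\bar x-x_a)=\bar x-x'_a.
\]
For the log-barrier, $x_b>x_a$ implies $\pi_b-\pi_a=\pi_b(1-e^{x_a-x_b})<x_b-x_a$, so the order of the entries is preserved. The sum is unchanged, the largest entry does not increase, and the smallest does not decrease.
\end{proof}

\begin{lemma}[Scores of the clamped policies]\label{lem:score}
In both versions of Section~\ref{sec:clamp}, the following holds with $G=2H$ for every $\theta$.
\begin{enumerate}[label=\upshape(A\arabic*),nosep]
\item For every outcome $z$, $\|\nabla\log P_\theta(z)\|^2\le G$ and $\|\nabla^2\log P_\theta(z)\|_{\rm op}\le G$.
\item There is $w$ with $\|w\|^2\le n$ such that $\langle w,\nabla\log P_\theta(z)\rangle=r(z)-\E_{P_\theta}[r]$ for every outcome $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\log P_\theta(z)$ is a sum, over at most $H$ distinct states $s$, of terms
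\begin{equation}\label{eq:term}
\log\sum_{a\in E}e^{\theta_{s,a}}-\log\sum_{a\in E'}e^{\theta_{s,a}}.
\end{equation}
Here $E$ is one retained token or the set $\gA\setminus\gA(s)$, and $E'$ is $\gA(s)$ or $\gA$, according to the version. The gradient of \eqref{eq:term} is a difference of two probability vectors, so its squared norm is at most $2$. Its Hessian is a difference of two positive semidefinite matrices of norm at most $1$. Distinct states use disjoint coordinates, which proves (A1).

For a retained string $s$, let $v(s)\in[0,1]$ be the expected reward of the outcome given that $s$ is reached. Put $v(s,\bot)=0$. Let $w_{s,a}=v(sa)$ if $sa$ is retained, and $w_{s,a}=0$ otherwise. Then $\|w\|^2\le n$. The inner product of $w$ with the gradient of \eqref{eq:term} is $v(s')-v(s)$, where $s'$ is the next string or the exit $(s,\bot)$. These differences sum to $r(z)-v(s_0)$.
\end{proof}

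\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{The task.} Let $\gA=\{1,\dots,K\}$ and $y^*=(1,\dots,1)$. Let $s_h$ be the state after $h$ tokens of $y^*$. Set $r(y^*)=1$. A response that first leaves $y^*$ at state $s_h$ receives
\[
\rho_h=\frac12+\frac{H-1-h}{4H}\quad(h\le H-2),\qquad\rho_{H-1}=0.
\]
All base logits are zero except $\theta^0_{s_h,1}=x_h>0$, where
\[
e^{x_h}=\begin{cases}(H-1)(K-1),&0\le h\le H-2-m,\\ K-1,&H-1-m\le h\le H-2,\\ K/3,&h=H-1.\end{cases}
\]
Note that $m\le H-2$ for $H\ge20$. In the three cases, the base probability of token $1$ is $1-1/H$, $1/2$, and $K/(4K-3)\in[1/4,1/2]$. Thus $y^*$ is the greedy response. Since $2^m\le32H^2(\log H+2)$, we get
\[
\base(y^*)\ge\frac{2^{-m}}{4e}\ge\frac1{350H^2(\log H+2)}.
\]

\textbf{The update along $y^*$.} Below a state off the path of $y^*$, all rewards are equal. By induction on $t$ and (F2), the logits at all such states stay zero. Their continuations therefore have the largest possible entropy. So $Q_t(s_h,a)$ has one value for all $a\ne1$, and
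\begin{equation}\label{eq:gap}
d_{t,h}:=Q_t(s_h,2)-Q_t(s_h,1)\ge\rho_h-V^{\pi_t}(s_{h+1}).
\end{equation}
Define
\[
q_{t,h}=\pi_t(1|s_h),\qquad\omega_{t,h}=\eta_t\pi_t(s_h)\in[0,1],\qquad\tau_h(t)=\sum_{j<t}\omega_{j,h}.
\]
We have $\omega_{t,h+1}=\omega_{t,h}q_{t,h}$. With $e_1$ the indicator vector of token $1$, the update \eqref{eq:update} becomes
\begin{equation}\label{eq:path}
\theta^{t+1}_{s_h}=\bar\theta^{\,t}_{s_h}+\omega_{t,h}\,q_{t,h}\,d_{t,h}\,\big(\pi_t(\cdot|s_h)-e_1\big).
\end{equation}
By (F1), the logits at $s_h$ always sum to $x_h$. Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
\sum_a\exp(\theta^t_{s_h,a})\ge Ke^{x_h/K}\ge K.
\end{equation}

Let $T^*$ be the first $t$ with $\tau_{H-1}(t)>1$, or $T^*=\infty$ if there is none.

\begin{lemma}[The plateau]\label{lem:plateau}
For $t<T^*$, we have $V^{\pi_t}(s_0)<3/4$, and $d_{t,h}\ge1/(4H)$ for all $h\le H-2$.
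\end{lemma}
\begin{proof}
At the last state $d_{t,H-1}=-1$. By (F2) and \eqref{eq:path}, the largest logit there rises by at most $\omega_{t,H-1}/4$ in step $t$. With \eqref{eq:jensen}, this gives $q_{t,H-1}\le e^{1/4}/3<1/2$ for $t<T^*$. Hence $V^{\pi_t}(s_{H-1})\le1/2$.

Each $V^{\pi_t}(s_h)$ is a convex combination of $\rho_h$ and $V^{\pi_t}(s_{h+1})$. Backward induction gives $V^{\pi_t}(s_h)\le\rho_h$ and $V^{\pi_t}(s_{h+1})\le\rho_h-1/(4H)$ for $h\le H-2$. Now use \eqref{eq:gap} and $\rho_0<3/4$.
\end{proof}

\begin{lemma}[Decay at one state]\label{lem:decay}
Fix $h\le H-2$. Write $q_t=q_{t,h}$, $u_t=\tau_{h+1}(t)$ and $\kappa=(1-q_0)/(4H)$. For $t<T^*$,
\[
q_t\le q_0\qquad\text{and}\qquad q_t\le\max\Big\{\frac{q_0}{1-q_0}\,e^{-\kappa(u_t-1)},\ \zeta\Big\},
\]
where $\zeta=1/K$ in general and $\zeta=0$ if all flattenings are clamped.
\end{lemma}
\begin{proof}
Write $\theta^t$ for the logits at $s_h$, and $x=x_h$. Note that $q_0\ge1/2$ and $e^x=(K-1)q_0/(1-q_0)$. By Lemma~\ref{lem:plateau}, the scalar in front of $\pi_t(\cdot|s_h)-e_1$ in \eqref{eq:path} is at least $(u_{t+1}-u_t)/(4H)$. Let $t_1\ge1$ be the first time at which token $1$ is the unique minimizer of $\theta^t$. All times below are less than $T^*$.

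\emph{Before $t_1$.} Let $b_t=\min_a\theta^t_a$. We claim that $Kb_t\ge\kappa u_t$ for $t<t_1$. This holds at $t=0$. Suppose it holds at $t$. The logits are then nonnegative with sum $x$, so convexity gives
\[
\sum_ae^{\theta^t_a}\le K-1+e^x=\frac{K-1}{1-q_0}.
\]
Hence every token has probability at least $(1-q_0)/K$. By (F2) and \eqref{eq:path}, every $a\ne1$ satisfies
\[
\theta^{t+1}_a\ge b_t+\kappa(u_{t+1}-u_t)/K.
\]
If $t+1<t_1$, one of these tokens attains $b_{t+1}$. This proves the claim.

Since the logits sum to $x$, it follows that
\begin{equation}\label{eq:excess}
0\le\theta^t_1-b_t\le x-Kb_t\le x-\kappa u_t\qquad(t<t_1).
\end{equation}
Therefore
\[
\frac{q_t}{1-q_t}\le\frac{e^{\theta_1^t-b_t}}{K-1}\le\frac{q_0}{1-q_0}e^{-\kappa u_t},
\]
which gives both bounds for $t<t_1$.

\emph{From $t_1$ on.} By (F3) and \eqref{eq:path}, token $1$ remains the unique minimizer. So $q_t\le1/K\le q_0$, which finishes the general case.

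Suppose the flattenings are clamped. Then the bonus leaves $\theta^t_1$ unchanged, and step $t$ lowers it by at least $(1-q_t)(u_{t+1}-u_t)/(4H)\ge\kappa(u_{t+1}-u_t)$. Also $\theta^{t_1}_1\le x/K$. By \eqref{eq:jensen}, $q_t\le e^{-\kappa(u_t-u_{t_1})}/K$. Applying \eqref{eq:excess} at time $t_1-1$ gives $\kappa(u_{t_1}-1)\le x$. Thus
\[
q_t\le\frac{e^x}{K}e^{-\kappa(u_t-1)}\le\frac{q_0}{1-q_0}e^{-\kappa(u_t-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:plateau}, it suffices to bound $T^*$ from below, and we may assume that it is finite. Write $\tau_h=\tau_h(T^*)$ and $\sigma_h=\tau_h/(16H^2)$. Then $T^*\ge\tau_0$ and $\tau_{H-1}>1$.

At the $m$ states with base probability $1/2$, Lemma~\ref{lem:decay} gives $q_{t,h}\le1/2$, so $\tau_h\ge2\tau_{h+1}$. Hence $\tau_{H-1-m}\ge2^m$, and so $\sigma_{H-1-m}\ge\log H+2$.

Now let $h\le H-2-m$, so that $\kappa=1/(4H^2)$ and $q_0/(1-q_0)<H$. Fix $v\in[0,\tau_{h+1}]$ and consider the steps $t<T^*$ with $u_{t+1}>v$. Their increments $u_{t+1}-u_t$ sum to at least $\tau_{h+1}-v$, and each of them has $u_t\ge v-1$. Since $\omega_{t,h}=(u_{t+1}-u_t)/q_t$, Lemma~\ref{lem:decay} yields
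\begin{equation}\label{eq:rec}
\tau_h\ge(\tau_{h+1}-v)\min\Big\{\frac1H\exp\Big(\frac{v-2}{4H^2}\Big),\ \frac1\zeta\Big\},
\end{equation}
with $1/0=\infty$. Take $v=\tau_{h+1}/2$. If $\sigma_{h+1}\ge\log H+2$, the first term in the minimum is at least $e^{\sigma_{h+1}}$. Hence
\begin{equation}\label{eq:sigma}
\sigma_h\ge\min\Big\{e^{\sigma_{h+1}},\ \frac{\sigma_{h+1}}{2\zeta}\Big\}\ge\sigma_{h+1}.
\end{equation}
By induction, \eqref{eq:sigma} holds for all $h\le H-2-m$. When $\zeta=0$, it gives $T^*\ge\sigma_0\ge\tow(H-1-m)$. This proves (II).

For (I), let $\zeta=1/K$ and $h_1=H-1-m-\log^*K$. If $h_1\le0$, the bound is trivial. Otherwise, \eqref{eq:sigma} gives $\sigma_h\ge\min\{e^{\sigma_{h+1}},K\}$, and so $\sigma_{h_1}\ge\max\{K,\log H+2\}$. Put $v_0=2+4H^2\log(HK)$. Then
\[
\tau_{h_1}\ge8H^2(K+\log H+2)\ge2v_0+1.
\]
For $h<h_1$, \eqref{eq:rec} with $v=v_0$ gives $\tau_h\ge K(\tau_{h+1}-v_0)$, and hence $\tau_h-2v_0\ge K(\tau_{h+1}-2v_0)$. Iterating, we obtain $T^*\ge\tau_0\ge K^{h_1}$.
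\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The argument uses only (A1) and (A2), so we state it for a general family of distributions.

\begin{proposition}[Tracking bound]\label{prop:track}
Let $P_\theta$, $\theta\in\R^d$, be a twice continuously differentiable family of positive distributions on a finite set, with rewards in $[0,1]$. Assume \textup{(A1)} and \textup{(A2)} for every $\theta$, with $G,n\ge1$. Let $\mu=P_{\theta^0}$ and $r^*=\max r$. Suppose $\mu(r=r^*)\ge p>0$ and $\min\mu\ge e^{-\Lambda}$. Define $B$ and $S$ as in Theorem~\ref{thm:upper}. Then the last iterate of Algorithm~\ref{alg} satisfies $\E_{P_{\theta^T}}[r]\ge r^*-\epsilon$:
\begin{enumerate}[label=\upshape(\Roman*),nosep]
\item for exact gradients, if $\eta=1/(2GS)$ and $T\ge4GSB^2n/p$;
\item with probability at least $1-\delta$ for sampled updates, if $\eta=1/(2GS\sqrt T)$ and $T\ge(16GSB^2n/(\delta p))^2$.
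\end{enumerate}
\end{proposition}

Theorem~\ref{thm:upper} follows from this and Lemma~\ref{lem:score}, with $r^*=r_\gC$. In the grouped version, the true value of $\pi_\theta$ is at least $\E_{P_\theta}[r]$, because exits were assigned reward $0$.

To prove the proposition, fix $\beta\in[0,B]$ and let $\E$ denote expectation under $P_\theta$. Define
\begin{gather*}
g=r^*-r,\qquad W(\beta)=\sum_z\mu(z)e^{-\beta g(z)}\in[p,1],\qquad\nu_\beta=\frac{\mu e^{-\beta g}}{W(\beta)},\\
\ell=\log\frac{P_\theta}{\nu_\beta},\qquad D=\E[\ell]\ge0,\qquad f=\beta r-\log\frac{P_\theta}{\mu}.
\end{gather*}
The sum $f+\ell$ does not depend on the outcome. Since $\E[\nabla\log P_\theta]=0$, we have $\nabla J_\beta=\E[f\nabla\log P_\theta]$, and the direction in line 4 is an unbiased estimate of it. Next define
\begin{gather}
\Psi(\theta,\beta)=e^{J_\beta(\theta)-\beta r^*}=e^{-\beta\E[g]-\KL(P_\theta\|\mu)}=We^{-D}\in(0,1],\label{eq:psi}\\
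M(\theta,\beta)=W-\Psi=\Psi(e^D-1)\ge\Psi D.\label{eq:M}
\end{gather}
In particular, $M\ge0$ and $M(\theta^0,0)=0$.

\begin{lemma}[Cost of lowering the coefficient]\label{lem:key}
We have $\partial_\beta M\le\Psi\sqrt n\,\|\nabla J_\beta\|$ and $|\partial^2_\beta M|\le1$.
\end{lemma}
\begin{proof}
Differentiation gives
\[
\partial_\beta M=\Psi\,\E[g]-W\,\E_{\nu_\beta}[g]=\Psi\,\E\big[g\,(1-e^{D-\ell})\big].
\]
Because $g\ge0$ and $1-e^{-x}\le x$, this is at most $\Psi\,\Cov(g,\ell)=\Psi\,\Cov(r,f)$. By (A2),
\[
\Cov(r,f)=\E\big[f\,\langle w,\nabla\log P_\theta\rangle\big]=\langle w,\nabla J_\beta\rangle\le\sqrt n\,\|\nabla J_\beta\|.
\]
Finally, $\partial_\beta^2M=\sum_z\mu(z)g(z)^2e^{-\beta g(z)}-\Psi\,\E[g]^2$ is a difference of two numbers in $[0,1]$.
\end{proof}

\begin{lemma}[Smoothness and noise]\label{lem:noise}
We have $\|\nabla^2J_\beta\|_{\rm op}\le2GS$ for all $\theta$. The direction $\hat d=(f(z)-f(z'))\nabla\log P_\theta(z)$ satisfies $\E\|\hat d\|^2\le2GSD$.
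\end{lemma}
\begin{proof}
Write $\psi=\nabla\log P_\theta$. Then
\[
\nabla^2J_\beta=\E\big[f\,(\nabla^2\log P_\theta+\psi\psi^\top)\big]-\E[\psi\psi^\top].
\]
The positive part of $\log(P_\theta/\mu)$ is at most $\Lambda$. Its negative part has expectation at most $\E[\mu/P_\theta]=1$. So $\E|f|\le B+\Lambda+1$, and (A1) gives $\|\nabla^2J_\beta\|_{\rm op}\le2G(B+\Lambda+1)+G\le2GS$.

For the second claim, we use the inequality $x^2\le(2+x_+)(x-1+e^{-x})$. For $x\le0$, it follows from $e^{-x}\ge1-x+x^2/2$. For $x\ge0$, the right side minus the left side is $x-2+(2+x)e^{-x}$, which vanishes at $0$ and is nondecreasing. We have $\ell=\log(P_\theta/\mu)+\beta g+\log W\le\Lambda+B$ and $\E[\ell-1+e^{-\ell}]=D$. Hence $\E[\ell^2]\le SD$, and
\[
\E\|\hat d\|^2\le2G\,\mathrm{Var}(f)=2G\,\mathrm{Var}(\ell)\le2GSD.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Let $\Delta=B/T$ and $M_t=M(\theta^t,\beta_t)$, where $\beta_0=0$. Consider step $t$. Let $M'$, $\Psi$, $D$ and $\nabla J$ be evaluated at $(\theta^{t-1},\beta_t)$. Taylor's theorem at $\beta_t$ and Lemma~\ref{lem:key} give
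\begin{equation}\label{eq:anneal}
M'\le M_{t-1}+\Delta\Psi\sqrt n\,\|\nabla J\|+\Delta^2/2.
\end{equation}
By \eqref{eq:psi} and $e^x\ge1+x$,
\begin{equation}\label{eq:ascent}
M_t\le M'-\Psi\,\big(J_{\beta_t}(\theta^t)-J_{\beta_t}(\theta^{t-1})\big).
\end{equation}

\emph{Exact gradients.} By Lemma~\ref{lem:noise}, the step increases $J_{\beta_t}$ by at least $\eta\|\nabla J\|^2/2$. Using $\Psi\le1$ and $\eta\le1\le n$,
\[
M_t\le M_{t-1}+\Psi\Big(\Delta\sqrt n\,\|\nabla J\|-\frac\eta2\|\nabla J\|^2\Big)+\frac{\Delta^2}2\le M_{t-1}+\frac{\Delta^2n}{\eta}.
\]
Thus $M_T\le2GSB^2n/T\le p/2$.

\emph{Sampled updates.} Let $\E_t$ denote expectation given $\theta^{t-1}$. By Lemma~\ref{lem:noise}, the expected increase of $J_{\beta_t}$ is at least
\[
\eta\|\nabla J\|^2-2G^2S^2\eta^2D=\eta\|\nabla J\|^2-\frac{D}{2T}.
\]
Insert this in \eqref{eq:ascent}, use $\Psi D\le M'$ from \eqref{eq:M}, and then apply \eqref{eq:anneal}:
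\begin{align*}
\E_t[M_t]&\le\Big(1+\frac1{2T}\Big)M'-\eta\Psi\|\nabla J\|^2\\
&\le\Big(1+\frac1{2T}\Big)M_{t-1}+\Psi\big(2\Delta\sqrt n\,\|\nabla J\|-\eta\|\nabla J\|^2\big)+\Delta^2\\
&\le\Big(1+\frac1{2T}\Big)M_{t-1}+\frac{2\Delta^2n}{\eta}.
\end{align*}
Since $(1+1/(2T))^T<2$, the expectation of $M_T$ is at most $4T\Delta^2n/\eta=8GSB^2n/\sqrt T\le\delta p/2$. By Markov's inequality, $M_T\le p/2$ with probability at least $1-\delta$.

\emph{Conclusion.} If $M_T\le p/2$, then $\Psi(\theta^T,B)=W(B)-M_T\ge p/2$. By \eqref{eq:psi}, $B\,\E_{P_{\theta^T}}[g]\le\log(2/p)=B\epsilon$.
\end{proof}

\subsection{Verification of Table~\ref{tab}}\label{app:table}
Take $\epsilon=1/8$ and the task of Appendix~\ref{app:lower}.

\textbf{Ordinary entropy.} Use the restricted version with $\gC=\gA^H$, so that $p=K^{-H}$ and $\Lambda=H\log K$. Adding a constant to $w$ at one state does not affect the identity in (A2). The vector $w$ of Lemma~\ref{lem:score} is constant at each state off the path of $y^*$, and it equals $\rho_h$ on the tokens $a\ne1$ at $s_h$. So we may replace it by the vector whose only nonzero entries are $w_{s_h,1}=V^{\pi_\theta}(s_{h+1})-\rho_h$. Then (A2) holds with $H$ in place of $n$. Proposition~\ref{prop:track}(I) gives $K^H\poly(H,\log K)$ steps.

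\textbf{Anchored clamping.} Use the threshold clamp with $\alpha=1/(350H^2(\log H+2))$, which retains $y^*$. At $s_h$, the tokens $a\ne1$ are equally likely and have total base probability at least $1/H$. They are either all retained or all excluded. At every other state, all tokens are equally likely. Hence we may take $\xi=1/H$. Corollary~\ref{cor}(II) gives $H^6\poly(\log H)$ exact steps. For constant $\delta$, it gives $H^{12}\poly(\log H)$ sampled steps. Both bounds hold for every $K$.

\end{document}
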